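# An Elementary Proof of the Projection Theorem for the Rank Pricing Problem with Ties

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Rank Pricing Problem with Ties (RPPT), a firm prices its products, and each customer buys a cheapest product among the best-ranked ones that he can afford. Domínguez, Labbé and Marín gave a three-indexed and a reduced formulation of this problem, together with a family of valid inequalities for the latter. They proved that these inequalities turn the linear relaxation of the reduced formulation into the projection of that of the three-indexed one, when the variables of the two models are linked by inequalities. Their proof uses Farkas' Lemma, and their separation procedure uses a transformation into a min-cost flow problem.

We give a direct proof that uses neither. For each price level, we take a cheapest set of constraints covering all prices from that level upwards. The differences of the costs of these covers are the missing three-indexed variables, and a weighted sum of the covers is a most violated inequality, if one exists. The same construction solves the separation problem of the reduced formulation with a linear number of arithmetic operations.

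**Keywords:** Combinatorial Optimization, Pricing Problems, Integer Programming, Projection, Valid Inequalities

## 1 Introduction

A firm that sets prices must anticipate what its customers will buy. In the *Rank Pricing Problem with Ties* (RPPT), each customer has a budget and a ranking of the products he finds acceptable, in which several products may share a position. He goes to the best position that contains an affordable product and buys a cheapest product there. The firm maximizes its revenue.

Domínguez, Labbé and Marín [5] introduced RPPT and formulated it in several ways. Their Three-Indexed Model records the price paid by each customer and has a strong linear relaxation. Their Reduced Model is smaller but weaker. Their main polyhedral result, Proposition 5.3 of [5], identifies the valid inequalities that make up the difference exactly. We call it the *projection theorem*.

The proof in [5] applies Farkas' Lemma and then distinguishes whether the multiplier of the revenue constraint vanishes. It constructs neither a lifting of a point in the projection nor an inequality cutting off a point outside it. The inequality is found by a second argument, which goes through the Consecutive Ones Property, row operations on the constraint matrix and a min-cost flow problem.

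In this paper, we replace both arguments with one construction, Lemma 4.2. It writes down the lifting and the inequality together, and it is checked by comparing finite minima and adding up telescoping sums. No theorem of the alternative, duality theorem or result on network flows is needed. We prove the theorem for all instances and all the multipliers allowed in [5], including the validity of the inequalities at every integer solution of the Reduced Model.

Section 2 reviews earlier work, and Section 3 recalls the models. The proof is in Section 4. Section 5 reads off the separation algorithm, and Section 6 concludes.

## 2 Literature review

Pricing for customers with budgets and ranked preferences goes back to Rusmevichientong et al. [9]. Calvete et al. [3] developed integer formulations for strict rankings. Ties were introduced in [5], and Calvete et al. [4] later handled them through a lexicographic lower-level problem. The models, the inequalities and the theorem below are all due to [5], and we know of no earlier proof other than the one by Farkas' Lemma.

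The idea behind our construction is classical. In the greedy algorithm of Edmonds [6] for polymatroids, the primal solution consists of the differences of a set function along a chain. The dual solution consists of the differences of consecutive objective coefficients. We apply this pattern to the cost of a cheapest cover. Hoffman et al. [7] solve greedily a class of packing and covering programs that includes ours. Thus the equality in Lemma 4.2, a special case of linear programming duality, is not new. Our contribution is its short direct verification and the resulting proof of the projection theorem.

Related subproblems arise in product line design. Bertsimas and Mišić [2] solve their Benders subproblems by a greedy algorithm, which Akchen and Mišić [1] extend to decision forests. Khalid and Sturt [8] compute the cuts of [2] faster, by convex minimization over chain constraints.

Two further ingredients have counterparts in [5]. The costs $h_t$ of our covers are the distances to the sink in the separation network of that paper. The weighted sum by which we derive constraint (1f) is the one in the proof of its Proposition 5.1. None of the results mentioned in this section is assumed below.

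## 3 Notation and models

Let $K$ be the set of customers and $I$ the set of products. The products $I^k$ acceptable to customer $k$ are partitioned into nonempty indifference classes $S_n^k$, $n\in N^k=\{1,\dots,n^k\}$, listed from best to worst. The distinct budgets are $0\le b^1<b^2<\cdots$, and that of customer $k$ is $b^{\sigma(k)}$. Candidate prices are indexed by the sets

$$M_i=\{\sigma(k): i\in I^k\},\qquad M_i^k=\{m\in M_i: m\le\sigma(k)\},\qquad M_{S_n^k}=\bigcup_{i\in S_n^k}M_i^k .$$

For every $i\in I^k$, the largest element of $M_i^k$ is $\sigma(k)$.

The binary variable $v_i^m$, $m\in M_i$, indicates that product $i$ has price $b^m$. We set $v_i^m=0$ for $m\notin M_i$. The binary variable $x_n^k$ indicates that $k$ buys from $S_n^k$, and $z_n^k\ge0$ is the revenue from that purchase. All the models maximize $\sum_{k,n}z_n^k$, and all constraints range over $k\in K$ and $n\in N^k$.

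The **Reduced Model** (RM) has the constraints

$$
\begin{aligned}
&\sum_{m\in M_i}v_i^m\le 1 &&\forall i\in I, &&\text{(1a)}\\
&\sum_{n'\in N^k}x_{n'}^k\le 1, && &&\text{(1b)}\\
&x_n^k\le\sum_{i\in S_n^k}\sum_{m\in M_i^k}v_i^m, && &&\text{(1c)}\\
&\sum_{m\in M_i^k}v_i^m+\sum_{n'>n}x_{n'}^k\le 1 &&\forall i\in S_n^k, &&\text{(1d)}\\
&z_n^k\le b^{\sigma(k)}x_n^k, && &&\text{(1e)}\\
&z_n^k\le b^{\sigma(k)}-\sum_{m\in M_i^k}\bigl(b^{\sigma(k)}-b^m\bigr)v_i^m &&\forall i\in S_n^k. &&\text{(1f)}
\end{aligned}
$$

Constraints (1a)–(1d) express single prices, unit demand, affordability and preferences, and (1e)–(1f) bound the revenue. For $n=n^k$, constraint (1d) follows from (1a) and is omitted in [5].

Next, let the binary variable $y_n^{km}$, $m\in M_{S_n^k}$, indicate that $k$ buys from $S_n^k$ at price $b^m$. Model (3IM+) consists of (1a)–(1c) and

$$
\begin{aligned}
&\sum_{m}y_n^{km}\le x_n^k, && &&\text{(2a)}\\
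&\sum_{m'>m}y_n^{km'}\le 1-\sum_{m'\le m}v_i^{m'}-\sum_{n'>n}x_{n'}^k &&\forall i\in S_n^k,\ m\in M_i^k, &&\text{(2b)}\\
&y_n^{km}\le\sum_{i\in S_n^k}v_i^m &&\forall m\in M_{S_n^k}, &&\text{(2c)}\\
&z_n^k\le\sum_m b^m y_n^{km}. && &&\text{(2d)}
\end{aligned}
$$

The **Three-Indexed Model** (3IM) is obtained by imposing equality in (2a) and (2d) and eliminating $x$ and $z$. Constraint (1c) then becomes the sum of constraints (2c) and is dropped. In the linear relaxations, binary variables range over $[0,1]$.

**Remark 3.1.** Since (3IM) has no variables $x$ and $z$, its projection onto the $(v,x,z)$-space means that of (3IM+), as in the proof in [5]. The links must be inequalities, because (RM) always allows $z$ to be lowered to zero.

## 4 Projecting out the three-indexed variables

For given $k$ and $n$, consider the inequalities

$$z_n^k\le\alpha x_n^k+\sum_{i\in S_n^k}\sum_{m\in M_i^k}\beta_i^m\Bigl(1-\sum_{m'\le m}v_i^{m'}-\sum_{n'>n}x_{n'}^k\Bigr)+\sum_{m\in M_{S_n^k}}\gamma^m\sum_{i\in S_n^k}v_i^m, \tag{3}$$

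one for each $(\alpha,\beta,\gamma)\ge0$ such that

$$\alpha+\sum_{i\in S_n^k}\ \sum_{m'\in M_i^k:\,m'<m}\beta_i^{m'}+\gamma^m\ge b^m\qquad\forall m\in M_{S_n^k}. \tag{4}$$

We call such multipliers *admissible*.

**Proposition 4.1** (projection theorem; [5, Proposition 5.3]).

1. *The linear relaxation of* (RM), *together with inequalities* (3) *for all $k$ and $n$, equals the projection of the linear relaxation of* (3IM+) *onto the $(v,x,z)$-space.*
2. *Every integer feasible solution of* (RM) *satisfies inequalities* (3).

### 4.1 Cheapest covers

Fix $(v,x)$. No constraint contains $y$-variables of two different pairs $(k,n)$, so we treat one pair at a time and write $y^m$ for $y_n^{km}$. Relabel $M_{S_n^k}$ in increasing order as $\{1,\dots,T\}$, so that $b^T$ is the budget of $k$. Put $b^0=0$, $\Delta_t=b^t-b^{t-1}\ge0$, $[t,T]=\{t,\dots,T\}$ and $y(A)=\sum_{m\in A}y^m$. Since $b^m=\sum_{t\le m}\Delta_t$,

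$$\sum_{m=1}^T b^my^m=\sum_{t=1}^T\Delta_t\,y([t,T]). \tag{5}$$

Call constraints (2a)–(2c) the *rows*. Each row $r$ reads $y(A_r)\le c_r$, and we call $c_r$ its *cost*. The only structure we need is that each $A_r$ is a singleton or a possibly empty final segment $[t,T]$, and that every singleton occurs.

Write $\lambda=(\alpha,\beta,\gamma)$, which has one entry per row. Then (3) reads $z_n^k\le\sum_r\lambda_rc_r$, and (4) reads $\sum_{r:\,m\in A_r}\lambda_r\ge b^m$. Hence, if $y\ge0$ satisfies the rows and $\lambda$ is admissible,

$$\sum_m b^my^m\le\sum_r\lambda_r\,y(A_r)\le\sum_r\lambda_rc_r. \tag{6}$$

**Lemma 4.2.** *If all the costs are nonnegative, then there are a vector $y\ge0$ satisfying the rows and an admissible $\lambda$ such that $\sum_m b^my^m=\sum_r\lambda_rc_r$.*

*Proof.* A set of rows *covers* $[t,T]$ if the union of their sets $A_r$ contains $[t,T]$. For $1\le t\le T$, let $C_t$ be a cover of $[t,T]$ of least total cost $h_t$. Let $C_{T+1}=\emptyset$ and $h_{T+1}=0$. Define

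$$y^t=h_t-h_{t+1},\qquad \lambda_r=\sum_{t:\,r\in C_t}\Delta_t .$$

Then $y([t,T])=h_t$, and $y$ is nonnegative and satisfies the rows:

- $C_t$ also covers $[t+1,T]$, so $y^t\ge0$.
- If $A_r=\{t\}$, then $C_{t+1}\cup\{r\}$ covers $[t,T]$, so $y^t\le c_r$.
- If $A_r=[t,T]$, then $\{r\}$ covers $[t,T]$, so $y(A_r)=h_t\le c_r$.

Each index $m$ is covered by each of $C_1,\dots,C_m$. Thus $\sum_{r:\,m\in A_r}\lambda_r\ge\Delta_1+\dots+\Delta_m=b^m$, and $\lambda$ is admissible. Finally, (5) gives $\sum_m b^my^m=\sum_t\Delta_th_t=\sum_r\lambda_rc_r$. □

### 4.2 Proof of Proposition 4.1

*Part 1.* Take a point of the relaxation of (RM) that satisfies (3). Its costs are nonnegative by (1d) and $v,x\ge0$. For each pair $(k,n)$, take $y$ and $\lambda$ from Lemma 4.2. Then $y$ satisfies (2a)–(2c), so in particular $0\le y^m\le x_n^k\le1$. Inequality (3) for this $\lambda$ gives (2d). Hence the point lies in the projection.

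Conversely, take a point $(v,x,y,z)$ of the relaxation of (3IM+). Inequalities (3) follow from (2d) and (6). Constraint (1d) is (2b) with $m=T$, and (1e) is (3) with $\alpha=b^T$, $\beta=0$, $\gamma=0$. For (1f), observe that

$$y([t,T])\le1-\sum_{m<t}v_i^m\qquad\forall i\in S_n^k,\ 1\le t\le T.$$

This follows from (2b) for the largest $m\in M_i^k$ below $t$, or from (2a) if there is no such $m$. Multiplying by $\Delta_t$, summing, and using (2d) and (5), we get

$$z_n^k\le\sum_t\Delta_t\Bigl(1-\sum_{m<t}v_i^m\Bigr)=b^T-\sum_m(b^T-b^m)v_i^m,$$

which is (1f).

*Part 2.* Take an integer solution of (RM) and an admissible $\lambda$. The costs are again nonnegative. If $x_n^k=0$, then $z_n^k=0$ by (1e), and (3) holds.

If $x_n^k=1$, then by (1c) there is a least $t\in[1,T]$ such that $v_j^t=1$ for some $j\in S_n^k$, and (1f) gives $z_n^k\le b^t$. Every row with $t\in A_r$ has cost at least 1. This is clear for (2a) and (2c). A row (2b) containing $t$ has $m<t$, so its $v$-terms vanish by the choice of $t$, and its $x$-terms vanish by (1b). Therefore

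$$\sum_r\lambda_rc_r\ge\sum_{r:\,t\in A_r}\lambda_r\ge b^t\ge z_n^k. \qquad\square$$

## 5 Resolution of the separation problem

The proof of the theorem is complete. To separate inequalities (3), it only remains to compute the covers of Lemma 4.2, which Algorithm 1 does.

---

**Algorithm 1** Separation of inequalities (3)

Let $(v,x,z)$ be a point of the linear relaxation of (RM). For each pair $(k,n)$, with the notation of Section 4.1:

**Step 1.** For $t=1,\dots,T$, set $a_t=\sum_{i\in S_n^k}v_i^t$. Let $r_t$ be a cheapest row among (2a) and the rows (2b) with $m<t$.

**Step 2.** Set $h_{T+1}=0$. For $t=T,\dots,1$, set $h_t=\min\{c_{r_t},\,a_t+h_{t+1}\}$.

**Step 3.** Set $\lambda=0$ and $w=0$. For $t=1,\dots,T$, first add $\Delta_t$ to $w$. Then, if $h_t=c_{r_t}$, add $w$ to $\lambda_{r_t}$ and reset $w=0$; otherwise set $\gamma^t=w$.

**Step 4.** Return inequality (3) for $\lambda$ if $z_n^k>\sum_t\Delta_th_t$.

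---

**Proposition 5.1.** *At any point of the linear relaxation of* (RM), *Algorithm 1 returns a most violated inequality* (3) *for each pair $(k,n)$ that has a violated one. With the index sets sorted and relabelled in advance, it uses $O\bigl(\sum_{k\in K}\sum_{i\in I^k}|M_i^k|\bigr)$ arithmetic operations and comparisons.*

*Proof.* A cover of $[t,T]$ has a row containing $t$. If that row is of type (2a) or (2b), it covers $[t,T]$ alone. Otherwise it is the row (2c) of $t$, and the remaining rows cover $[t+1,T]$. This proves the recursion in Step 2.

We may therefore build $C_s$ by scanning $t=s,s+1,\dots,T$: if $h_t=c_{r_t}$, take $r_t$ and stop; otherwise take the row (2c) of $t$ and continue. When Step 3 tests $t$, the number $w$ is the sum of $\Delta_s$ over the scans that reach $t$. So Step 3 computes the vector $\lambda$ of Lemma 4.2. By that lemma and (6), its value $\sum_t\Delta_th_t$ is the least right-hand side of (3) over all admissible multipliers.

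The costs are obtained by running sums, and the rows $r_t$ by a running minimum. Thus the work is constant per row, and each pair has at most $1+2\sum_{i\in S_n^k}|M_i^k|$ rows. □

**Example 5.2.** In Example 5.2 of [5], the first class of customer 3 is $\{2,3\}$, and both products have candidate prices $2,4,8$. The fractional point given there has $v_2^2=v_3^2=\frac12$, no other positive price variable for these products, $x_1^3=\frac34$, $x_2^3=\frac14$ and $z_1^3=6$.

Here $\Delta=(2,2,4)$, $a=(0,1,0)$ and $(c_{r_1},c_{r_2},c_{r_3})=(\frac34,\frac34,\frac14)$, where we choose row (2a) for $r_1$ and $r_2$. Step 2 gives $(h_1,h_2,h_3)=(\frac34,\frac34,0)$, and Step 3 gives $\alpha=4$ and $\gamma^3=4$. The resulting inequality is

$$z_1^3\le4x_1^3+4(v_2^3+v_3^3).$$

Its right-hand side equals 3, so it cuts off the point.

## 6 Conclusions

Within one indifference class, each of the constraints (2a)–(2c) bounds the purchases either at one price or at all prices from some level upwards. Cheapest covers of these upper ranges give both the lifting of a point and the inequality that decides whether a lifting exists. One elementary construction therefore takes the place of Farkas' Lemma in the projection theorem and of the flow transformation in the separation for (RM). The Benders subproblems of [5], in which prices are not monotone along the order of the constraints, are not part of the projection theorem and are not treated here.
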